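# Beyond Log-Concavity without HJB Equations: A Short Proof of $\mathcal W_2$-Convergence for Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentiloni-Silveri and Ocello bounded the $\mathcal W_2$-error of Score-based Generative Models (SGMs) for weakly log-concave data with a one-sided Lipschitz score. Their proof and its later refinements rely on the propagation of weak convexity along a Hamilton–Jacobi–Bellman (HJB) equation. We give a short, self-contained proof that avoids this result and never constructs the backward diffusion. It applies one elementary comparison of Gibbs measures twice. For opposite exponential tilts, the comparison yields the regularity of the score. For a reverse transition and a Gaussian, it yields the discretization error. We recover the original explicit constant, up to a universal factor, under a relation between the parameters that the original proof uses but its statement omits. A Gaussian mixture shows that this relation cannot be dropped, and that exponential dependence on the non-convexity parameter is necessary.

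## 1. Introduction

Wasserstein guarantees for diffusion samplers depend on how much the later steps amplify an earlier error. For strongly log-concave data, classical convexity inequalities control this amplification. Gentiloni-Silveri and Ocello (2025), cited below as [GO], extended the control to weakly log-concave data, which may be multimodal. We show that their theorem has an elementary proof.

**SGMs.** An SGM (Song et al., 2021) runs an Ornstein–Uhlenbeck (OU) process from the data and learns the scores of its marginals. It then produces samples by taking Euler steps in the opposite direction, starting from Gaussian noise. Errors come from the starting law, the learned score and the step size.

**HJB approach.** The main input of [GO] is a theorem of Conforti (2024), proved by reflection coupling of controlled diffusions and transferred to the OU flow by Conforti, Lacker and Pal (2023). It states that the HJB equation preserves a class of weakly convex functions. [GO] then split time into a contractive and a non-contractive phase and compare four processes. They bound the discretization error through an Itô equation for the score, taken from Conforti, Durmus and Gentiloni Silveri (2025).

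**Related literature.** A *first group* of works refines the analysis of the sampler. Under the assumptions of [GO], Zhang, Pang and Wang (2026) obtain first order in the step size, and Koike (2026) does so for the DDPM sampler. Both import the HJB estimate. Arsenyan, Vardanyan and Dalalyan (2025) start from a bound on posterior covariances. Beyler and Bach (2025) give a simple analysis for compactly supported data, where such a bound is immediate. Our error recursion is of the kind used in these two papers. Direct comparison of reverse transitions with Gaussians is familiar from the KL and total variation theory (Li et al., 2024).

A *second group* studies regularity along the heat flow. Closest to our argument, Brigati and Pedrotti (2024) bound the covariance of a log-Lipschitz perturbation of a strongly log-concave measure. They use its Wasserstein distance to the unperturbed measure and the Brascamp–Lieb inequality. Stéphanovitch (2026) treats Hölder perturbations. The assumption of [GO] supplies no such reference measure, so we compare two tilts of the same measure instead. For related ideas, see Klartag and Lehec (2025), who couple tilts, and Gozlan and Sylvestre (2025), who bound log-Laplace transforms through moduli of convexity.

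**Contributions.** We replace the HJB estimate by a covariance bound that follows from synchronous coupling and Jensen's inequality. The same coupling lemma replaces the time reversal and the Itô calculus for the score. One recursion then handles all three errors, and no switching time enters the proof. Apart from basic analysis and probability, we use two textbook facts, stated at the start of the appendix.

Section 2 defines the sampler and Section 3 states the result. Section 4 presents the Gaussian mixture. Sections 5 and 6 outline the argument, and the appendix contains the complete proofs.

## 2. Score Generative Models

Let $\pi_\infty=\mathcal N(0,I)$ on $\mathbb R^d$, and set $\tau_t=e^{2t}-1$. At time $t$, the OU process started from $X_0\sim\pi_{\rm data}$ has the law of

$$e^{-t}\big(X_0+\sqrt{\tau_t}\,Z\big),\qquad Z\sim\pi_\infty\text{ independent of }X_0. \tag{1}$$

We write $p_t$ for this law and for its density. Put $s_t=\nabla\log p_t$ and $\tilde p_t=p_t/\pi_\infty$.

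Fix $T=Nh$ and $t_k=kh$, and let $\tilde s_{\theta^\star}(t,\cdot)$ be an estimator of $\nabla\log\tilde p_t$. The sampler of [GO] is

$$X^\star_{t_{k+1}}=X^\star_{t_k}+h\big(-X^\star_{t_k}+2\tilde s_{\theta^\star}(T-t_k,X^\star_{t_k})\big)+\sqrt{2h}\,Z_k, \tag{2}$$

where $X_0^\star,Z_0,Z_1,\dots$ are independent with law $\pi_\infty$. Since $\nabla\log\tilde p_t(y)=s_t(y)+y$, a step with the exact score has the transition kernel

$$Q_t(y,\cdot)=\mathcal N\big(\Phi_t(y),2hI\big),\qquad \Phi_t(y)=(1+h)y+2h\,s_t(y).$$

## 3. Convergence guarantees for OU-based SGMs

We keep the assumptions of [GO]. Let $f_M(r)=2\sqrt M\tanh(r\sqrt M/2)$.

**H1.** We have $\pi_{\rm data}(dx)=e^{-U(x)}dx$ with $U$ differentiable. There are $\alpha,M>0$ and $L_U\ge0$ such that, for all $x,y$ and $r=|x-y|$,

$$\alpha r^2-rf_M(r)\le\langle\nabla U(x)-\nabla U(y),x-y\rangle\le L_Ur^2 .$$

**H2.** For $0\le k<N$,

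$$\big\|\nabla\log\tilde p_{T-t_k}(X^\star_{t_k})-\tilde s_{\theta^\star}(T-t_k,X^\star_{t_k})\big\|_{L^2}\le\varepsilon .$$

Under H1, the moment $\mathrm m_2=\int|x|^2\,d\pi_{\rm data}$ is finite (Appendix B).

### 3.1. Main result

**Theorem 3.1** (informal; [GO, Theorem 3.5]). *Under H1 and H2, for $h$ small enough and some $C=C(\alpha,M,L_U)$,*

$$\mathcal W_2\big(\pi_{\rm data},\mathcal L(X^\star_{t_N})\big)\le C\Big(e^{-T}\mathcal W_2(\pi_{\rm data},\pi_\infty)+\varepsilon T+\sqrt h\,(\sqrt d+\sqrt{\mathrm m_2})\,T\Big). \tag{3}$$

**Remark 3.2.** The formal version, Theorem C.1, compares with [GO] as follows.

- It holds for all parameters allowed by H1 and for a larger range of step sizes. It replaces $e^{-T}$ by $e^{-2T}$, and the factors $T$ by $\min\{T,2\}$.
- Its constant is exponential in $M/\alpha$ and at most linear in $L_U$.
- The formal theorem of [GO] gives $C$ as a universal multiple of an explicit quantity $Le^{3L\eta}$. Its proof uses the inequality $M-\alpha\le L_U$, at the end of the proof of [GO, Proposition B.4]. H1 does not imply this inequality, but it can always be arranged by increasing $L_U$. Corollary C.3 recovers the explicit constant whenever the inequality holds. Without it, that constant is incorrect in general, as the next section shows.

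## 4. Gaussian mixture example

Changing the weights of two distant modes by a small amount $\beta$ changes the score by order $\beta$. Unless $\beta$ is extremely small, it changes the law by order $\sqrt\beta$ in $\mathcal W_2$. This limits any bound that is linear in $\varepsilon$.

**Proposition 4.1.** *Let $d=1$ and $\alpha=L_U=1$. Suppose that (3) holds with a constant $C(M)$ for all data and estimators satisfying H1 and H2, all $T$, and all sufficiently small $h$. Then $C(M)\ge e^{M/20}/M$ for all large $M$.*

For these parameters and small $h$, the quantity $Le^{3L\eta}$ is at most $3(4M)^{9/2}$, so no universal multiple of it is a valid constant. The proposition also answers, in the negative, the question in [GO] of whether a polynomial constant is possible.

## 5. Two regimes for the covariance

The Hessian of $\log p_t$ is determined by the conditional covariance of $X_0$ given (1). The conditional law is again weakly log-concave, with the same $M$ and with $a=\alpha+1/\tau_t$ in place of $\alpha$. It therefore suffices to bound the covariance of a single weakly log-concave measure.

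We tilt this measure by $e^{\pm\lambda\langle v,x\rangle}$ and bound the distance between the two tilts. When $M/a$ is small, letting $\lambda\to0$ bounds the variance in the direction $v$. Otherwise we take $\lambda=\sqrt a$ and read the variance off an exponential moment. In both regimes it is at most $1/a+5M/a^2$.

## 6. Sketch of the proof of the main result

We follow the distance between the law of the sampler and $p_t$ as $t$ decreases from $T$ to $0$. Each step has three effects.

**Score error.** Replacing the learned step by $Q_t$ costs at most $2h\varepsilon$.

**Propagation.** The kernel $Q_t$ multiplies the current error by at most $\operatorname{Lip}(\Phi_t)$. The covariance bound shows that the product of these factors over the last $n$ steps is $O(e^{-nh})$.

**Discretization.** The exact reverse transition from $p_t$ to $p_{t-h}$ is explicit by Bayes' formula. Comparing its log-gradient with that of the Gaussian $Q_t(y,\cdot)$ gives an error $O(h^{3/2})$.

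Summing over the steps proves the theorem.

## 7. Conclusions

The theorem of [GO] follows from one coupling lemma and one recursion. The only property of $f_M$ needed is $f_M(r)\le\min\{Mr,2\sqrt M\}$.

The HJB method gives a finer Hessian bound, namely Proposition B.3 with $\omega\equiv1$, and our numerical constants are not optimized. We have not pursued the first-order rates of Koike (2026) and Zhang, Pang and Wang (2026).

# Appendix

Appendix A treats the Gaussian mixture. Appendices B and C contain the whole proof of Theorem 3.1. Appendix D compares our constant with that of [GO]. We use two standard facts.

**(F1)** If $\nabla V$ is Lipschitz and $e^{-V}$ is integrable, then $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ has a unique strong solution, and the probability measure proportional to $e^{-V}$ is invariant (Roberts and Tweedie, 1996; Durmus and Moulines, 2017).

**(F2)** For probability kernels $\mu_y,\nu_y$ and a probability measure $p$,

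$$\mathcal W_2^2\Big(\int\mu_y\,p(dy),\int\nu_y\,p(dy)\Big)\le\int\mathcal W_2^2(\mu_y,\nu_y)\,p(dy)$$

(Villani, 2009, Theorem 4.8).

## A. Gaussian mixture example

*Proof of Proposition 4.1.* Let $m=\sqrt M$ and $\pi_\beta(dx)\propto\cosh(mx+\beta)e^{-x^2/2}dx$. This is the mixture of $\mathcal N(\pm m,1)$ with weights $\frac12(1\pm\tanh\beta)$, so $\mathcal W_2(\pi_\beta,\pi_\infty)\le m$. Its potential has derivative $x-m\tanh(mx+\beta)$. For $z\ge z'$,

$$0\le\tanh z-\tanh z'=\frac{2\sinh(z-z')}{\cosh(z+z')+\cosh(z-z')}\le2\tanh\frac{z-z'}2 .$$

Hence every $\pi_\beta$ satisfies H1 with $(\alpha,M,L_U)=(1,m^2,1)$.

Take $T=M/10$ and $\beta=e^{-T}$. Run (2) with the exact modified score of $\pi_\beta$, which is $me^{-t}\tanh(me^{-t}x+\beta)$. Then H2 holds with $\varepsilon=0$ for the target $\pi_\beta$, and with $\varepsilon=m\beta$ for the target $\pi_0$. Apply (3) to both targets, use the triangle inequality, and let $N\to\infty$:

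$$\mathcal W_2(\pi_0,\pi_\beta)\le C(M)\,m\beta\,(2+T).$$

On the other hand, $\pi_0((0,\infty))=\frac12$, while for large $M$,

$$\pi_\beta\big((m/2,\infty)\big)\ge\tfrac12(1+\tanh\beta)-e^{-M/8}\ge\tfrac12+\tfrac\beta4 .$$

Every coupling therefore moves mass at least $\beta/4$ over a distance at least $m/2$, and $\mathcal W_2(\pi_0,\pi_\beta)\ge m\sqrt\beta/4$. The two estimates give $C(M)\ge e^{M/20}/(8+2M/5)$, which proves the claim. ∎

## B. Propagation of the assumptions

Fix $M$. For $a>0$, let $\mathcal V(a,b)$ be the class of differentiable functions $V$ such that, with $r=|x-y|$,

$$ar^2-\min\{Mr^2,2\sqrt M\,r\}\le\langle\nabla V(x)-\nabla V(y),x-y\rangle\le br^2 .$$

By H1, $U\in\mathcal V(\alpha,L_U)$. We use the following immediate properties.

- Letting $r\to\infty$ gives $a\le b$.
- Adding a linear function preserves the class. Adding $\kappa|x|^2/2$, with $\kappa>0$, adds $\kappa$ to both $a$ and $b$.
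- Every mollification of $V$ has Hessian between $-MI$ and $bI$. Thus $\nabla V$ is $\max\{b,M\}$-Lipschitz.
- Integration along rays gives $V(x)\ge V(0)+a|x|^2/2-(|\nabla V(0)|+2\sqrt M)|x|$. Thus $e^{-V}$ has Gaussian tails.

The last two properties justify the differentiations and integrations by parts below.

### B.1. Comparison of two Gibbs measures

The next lemma is a standard use of synchronous coupling; compare Huggins and Zou (2017) and Khudiakova, Maas and Pedrotti (2024). For $c=0$ it is the classical transport–information inequality (see Otto and Villani, 2000).

**Lemma B.1.** *Let $\mu\propto e^{-V}$ and $\nu\propto e^{-\bar V}$ have finite second moments, with $\nabla V$ and $\nabla\bar V$ Lipschitz. Suppose that, for some $a>0$, $c\ge0$ and all $x,y$,*

$$\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge a|x-y|^2-c|x-y|.$$

*Then*

$$\mathcal W_2(\mu,\nu)\le\frac{c+\|\nabla V-\nabla\bar V\|_{L^2(\nu)}}a .$$

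*Proof.* Let $X$ and $Y$ be the diffusions of (F1) for $V$ and $\bar V$, started from $\mu$ and $\nu$ and driven by the same Brownian motion. Then $X_t\sim\mu$ and $Y_t\sim\nu$ for all $t$. The noise cancels in $X-Y$, so $R=|X-Y|$ is locally Lipschitz in time and

$$\dot R_t\le-aR_t+c+|(\nabla V-\nabla\bar V)(Y_t)|\qquad\text{for a.e. }t.$$

This includes the set $\{R_t=0\}$, on which $\dot R_t=0$ almost everywhere. Multiply by $e^{at}$, integrate, and apply Minkowski's inequality:

$$\mathcal W_2(\mu,\nu)\le\|R_t\|_{L^2}\le e^{-at}\|R_0\|_{L^2}+\frac{c+\|\nabla V-\nabla\bar V\|_{L^2(\nu)}}a .$$

Let $t\to\infty$. ∎

### B.2. Covariance of a weakly log-concave measure

Define the nonincreasing function $\omega(q)=\min\{5,\,1+3/\sqrt q\}$.

**Lemma B.2.** *If $V\in\mathcal V(a,b)$ and $\mu\propto e^{-V}$, then*

$$\frac1b\,I\preceq\operatorname{Cov}(\mu)\preceq\Big(\frac1a+\omega(M/a)\frac M{a^2}\Big)I .$$

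*Proof.* Fix a unit vector $v$. Let $X\sim\mu$, $\xi=\langle v,X\rangle$, $\sigma^2=\operatorname{Var}\xi$ and $q=M/a$.

The lower bound is the Cramér–Rao inequality. Integration by parts gives $\mathbb E[(\xi-\mathbb E\xi)\,\partial_vV(X)]=1$ and $\mathbb E[(\partial_vV(X))^2]=\mathbb E[\partial_v^2V(X)]\le b$. Hence $1\le\sigma^2b$ by Cauchy–Schwarz.

For the upper bound we must show $a\sigma^2\le1+q\,\omega(q)$. Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\xi}$ and $\mu_\lambda\propto e^{\lambda\langle v,x\rangle-V(x)}$. Since $\Lambda'(\lambda)$ is the mean of $\langle v,x\rangle$ under $\mu_\lambda$,

$$\Lambda'(\lambda)-\Lambda'(-\lambda)\le\mathcal W_2(\mu_\lambda,\mu_{-\lambda}),\qquad\lambda>0. \tag{4}$$

The potentials of $\mu_{\pm\lambda}$ belong to $\mathcal V(a,b)$, and their gradients differ by a constant vector of length $2\lambda$.

*Case $q\le3/4$.* Lemma B.1 with constants $(a-M,0)$ bounds (4) by $2\lambda/(a-M)$. Divide by $2\lambda$ and let $\lambda\to0$. Since $\Lambda''(0)=\sigma^2$,

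$$a\sigma^2\le\frac1{1-q}\le1+4q\le1+q\,\omega(q).$$

*Case $q>3/4$.* Lemma B.1 with constants $(a,2\sqrt M)$ bounds (4) by $2(\lambda+\sqrt M)/a$. Integration over $0<\lambda<\sqrt a$ gives

$$\Lambda(\sqrt a)+\Lambda(-\sqrt a)\le1+2\sqrt q .$$

Choose $z\in\mathbb R$ so that the two numbers $\mathbb Ee^{\pm\sqrt a(\xi-z)}$ are equal. Their product is $e^{\Lambda(\sqrt a)+\Lambda(-\sqrt a)}$, so each is at most $e^{1/2+\sqrt q}$. The function $r\mapsto\cosh\sqrt r$ is convex and increasing, and $\mathbb E(\xi-z)^2\ge\sigma^2$. By Jensen's inequality,

$$\tfrac12e^{\sqrt a\,\sigma}\le\cosh(\sqrt a\,\sigma)\le\mathbb E\cosh\big(\sqrt a(\xi-z)\big)\le e^{1/2+\sqrt q}.$$

Since $\frac12+\log2<\frac65$ and $q>\frac34$, we conclude that

$$a\sigma^2\le\big(\sqrt q+\tfrac65\big)^2\le1+q+3\sqrt q=1+q\,\omega(q).\qquad∎$$

### B.3. Regularity in space of the score

Set $A=\max\{1,1/\alpha\}$, $\ell=\max\{1,L_U,5AM\}$, and

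$$g_t=\frac{1+\tau_t}{1+\alpha\tau_t},\qquad q_t=\frac{M\tau_t}{1+\alpha\tau_t}.$$

The function $g$ moves monotonically from $1$ to $1/\alpha$, and $q$ increases from $0$ to $M/\alpha$. Differentiating,

$$\frac{\dot g_t}{g_t}=2-2\alpha g_t,\qquad\dot q_t=\frac{2Me^{2t}}{(1+\alpha\tau_t)^2}\le2Mg_t\le 2AM. \tag{5}$$

The lower bound in the next statement is known (Mikulincer and Shenfeld, 2022).

**Proposition B.3.** *Under H1, for $t>0$,*

$$-\max\{1,L_U\}\,I\preceq\nabla^2\log p_t\preceq\big(-\alpha g_t+\tfrac12\omega(q_t)\dot q_t\big)I .$$

*Moreover, $s_t$ is $\ell$-Lipschitz for every $t\ge0$.*

*Proof.* Write $\tau=\tau_t$. By (1), $p_t(y)$ is proportional to $\int e^{-V_y(x)}dx$, where

$$V_y(x)=U(x)+\frac{|x-e^ty|^2}{2\tau}.$$

Let $\mu_y\propto e^{-V_y}$. Differentiating twice in $y$ gives

$$\nabla^2\log p_t(y)=(1+\tau)\Big(\frac{\operatorname{Cov}(\mu_y)}{\tau^2}-\frac I\tau\Big).$$

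Now $V_y\in\mathcal V(\alpha+1/\tau,\,L_U+1/\tau)$ and $M/(\alpha+1/\tau)=q_t$. By Lemma B.2, the eigenvalues of the Hessian lie between

$$-\frac{L_U(1+\tau)}{1+L_U\tau}\qquad\text{and}\qquad-\frac{\alpha(1+\tau)}{1+\alpha\tau}+\omega(q_t)\frac{M(1+\tau)}{(1+\alpha\tau)^2}.$$

This proves the two bounds. For $t>0$, the Lipschitz claim follows from (5) and $\omega\le5$. At $t=0$, the score $-\nabla U$ is $\max\{L_U,M\}$-Lipschitz. ∎

## C. Main Theorem

**Theorem C.1.** *Assume H1 and H2, and let $h\le\min\{1/12,\,1/(2L_U)\}$. Then*

$$\mathcal W_2\big(\pi_{\rm data},\mathcal L(X^\star_{t_N})\big)\le K\Big(e^{-2T}\mathcal W_2(\pi_{\rm data},\pi_\infty)+\min\{T,2\}\big(2\varepsilon+7\ell\sqrt h\,(\sqrt d+\sqrt{\mathrm m_2})\big)\Big),$$

*where*

$$K=\max\{1,g_T\}\exp\Big(\tfrac65\big(q_T+6\sqrt{q_T}\big)\Big).$$

Since $g_T\le A$ and $q_T\le M/\alpha$, this implies Theorem 3.1. We first bound the error of one step. Note that $h\le1/12$ gives $e^{2h}\le6/5$.

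**Lemma C.2.** *Under H1, for $t\ge0$ and $h\le1/12$,*

$$\mathcal W_2(p_{t+h}Q_{t+h},\,p_t)\le7\ell h^{3/2}(\sqrt d+\sqrt{\mathrm m_2}).$$

*Proof.* Write $\tau=\tau_h$. Take independent $X\sim p_t$ and $Z\sim\pi_\infty$, and let $Y=e^{-h}(X+\sqrt\tau Z)$, which has law $p_{t+h}$. The Gaussian $Q_{t+h}(y,\cdot)$ and the law of $X$ given $Y=y$ have the respective potentials

$$V_y(x)=\frac{|x-\Phi_{t+h}(y)|^2}{4h},\qquad\bar V_y(x)=-\log p_t(x)+\frac{|x-e^hy|^2}{2\tau}.$$

Both gradients are Lipschitz, by Proposition B.3. Apply Lemma B.1 with constants $(1/(2h),0)$, average over $y$ using (F2), and substitute $X=e^hY-\sqrt\tau Z$:

$$\begin{aligned}\mathcal W_2(p_{t+h}Q_{t+h},p_t)&\le2h\,\|\nabla V_Y(X)-\nabla\bar V_Y(X)\|_{L^2}\\&=\Big\|(e^h-1-h)Y-\Big(1-\frac{2h}\tau\Big)\sqrt\tau Z+2h\big(s_t(X)-s_{t+h}(Y)\big)\Big\|_{L^2}.\end{aligned}\tag{6}$$

The first term has norm at most $h^2(\sqrt d+\sqrt{\mathrm m_2})$, by (1). The second has norm at most $h\sqrt{\tau d}$, because $2h/\tau=h\coth h-h$ lies in $[1-h,1]$.

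For the third term, the density of $e^hY$ is the convolution of $p_t$ with $\mathcal N(0,\tau I)$. Differentiating either factor gives the two usual score identities

$$S:=e^{-h}s_{t+h}(Y)=\mathbb E[s_t(X)\mid Y]=-\tau^{-1/2}\,\mathbb E[Z\mid Y].$$

By the first, $S$ is the best $L^2$-approximation of $s_t(X)$ by a function of $Y$. Hence

$$\|s_t(X)-S\|_{L^2}\le\|s_t(X)-s_t(e^hY)\|_{L^2}\le\ell\sqrt{\tau d}.$$

By the second identity and $e^h-1\le\tau/2$,

$$\|S-s_{t+h}(Y)\|_{L^2}=(e^h-1)\|S\|_{L^2}\le\tfrac12\sqrt{\tau d}.$$

Thus (6) is at most $h^2(\sqrt d+\sqrt{\mathrm m_2})+2h(\ell+1)\sqrt{\tau d}$. The claim follows from $\ell\ge1$, $h\le1/12$ and $\tau\le2he^{2h}\le12h/5$. ∎

*Proof of Theorem C.1.*

**Bound on the amplification.** By Proposition B.3 and the condition on $h$, the symmetric matrix $\nabla\Phi_t=(1+h)I+2h\nabla^2\log p_t$ is positive semidefinite. Its norm is therefore its largest eigenvalue, and (5) gives

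$$\operatorname{Lip}(\Phi_t)\le1+h\big(1-2\alpha g_t+\omega(q_t)\dot q_t\big)\le\exp\Big(-h+h\frac{\dot g_t}{g_t}+h\,\omega(q_t)\dot q_t\Big).$$

We sum the exponents over $t=h,2h,\dots,nh$, for $n\le N$.

If $\alpha\ge1$, then $\dot g/g\le0$. If $\alpha<1$, then $\dot g/g$ is positive and decreasing, so its Riemann sum is at most $\int_0^T\dot g/g=\log g_T$.

Both $\omega(q_t)$ and $e^{-2t}\dot q_t$ are nonincreasing in $t$. The last terms therefore sum to at most

$$e^{2h}\int_0^T\omega(q_t)\dot q_t\,dt\le\frac65\int_0^{q_T}\Big(1+\frac3{\sqrt q}\Big)dq=\frac65\big(q_T+6\sqrt{q_T}\big).$$

Consequently,

$$\prod_{j=1}^n\operatorname{Lip}(\Phi_{jh})\le Ke^{-nh},\qquad0\le n\le N. \tag{7}$$

**The recursion.** Let $\nu_j=\mathcal L(X^\star_{t_{N-j}})$ be the law of the sampler when $j$ steps remain, and let $w_j=\mathcal W_2(\nu_j,p_{jh})$. By the triangle inequality,

$$w_{j-1}\le\mathcal W_2(\nu_{j-1},\nu_jQ_{jh})+\mathcal W_2(\nu_jQ_{jh},p_{jh}Q_{jh})+\mathcal W_2(p_{jh}Q_{jh},p_{(j-1)h}).$$

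In each of the first two terms, use the same Gaussian increment on both sides. The first is then at most $2h\varepsilon$ by H2, and the second is at most $\operatorname{Lip}(\Phi_{jh})\,w_j$. Lemma C.2 bounds the third. Hence

$$w_{j-1}\le\operatorname{Lip}(\Phi_{jh})\,w_j+h\delta,\qquad\delta=2\varepsilon+7\ell\sqrt h\,(\sqrt d+\sqrt{\mathrm m_2}).$$

Iterating and using (7),

$$w_0\le Ke^{-T}w_N+K\delta\,h\sum_{n=0}^{N-1}e^{-nh}\le K\big(e^{-T}w_N+\delta\min\{T,2\}\big).$$

Finally, apply (1) with the same $Z$ to an optimal coupling of $\pi_{\rm data}$ and $\pi_\infty$. This gives $w_N=\mathcal W_2(\pi_\infty,p_T)\le e^{-T}\mathcal W_2(\pi_{\rm data},\pi_\infty)$. Since $w_0$ is the distance to be bounded, the proof is complete. ∎

We now recall the constants of the formal theorem in [GO]. Let $L=A(2+L_U)$, assume $h<2/(2L+1)^2$, and put $\rho=h(2L+1)^2/2$. Let $u_\rho$ be the positive root of

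$$P_\rho(u)=\alpha^2u^2-2Mu-(1-\alpha)^2-\rho(\alpha u+1-\alpha)^2 .$$

Their closed formula for $\eta=\eta(\alpha,M,\rho)$ reads

$$\eta=\begin{cases}\min\{T,\tfrac12\log u_\rho\}&\text{if }2\alpha-2M-1<0,\\0&\text{otherwise.}\end{cases}$$

In the first case $P_\rho(1)<0$, so $u_\rho>1$ and $\eta>0$.

**Corollary C.3** (the explicit form in [GO, Theorem C.1]). *Assume H1 and H2, with $L_U$ chosen so that $L_U\ge M-\alpha$. If $h<2/(2L+1)^2$, then (3) holds with $C=C_0Le^{3L\eta}$, where $C_0$ is universal.*

*Proof.* Since $L\ge2+L_U$, the step size is admissible in Theorem C.1. Since $\alpha\le L_U$, we have $M\le2L_U$ and hence $\ell\le10L$. Lemma D.1 then gives the result with $C_0=140e^{47}$. ∎

## D. Technical lemma

**Lemma D.1.** *Under the assumptions of Corollary C.3, $K\le2e^{47}e^{3L\eta}$.*

*Proof.* We first check that

$$\max\{1,g_T\}\le2e^{2\eta},\qquad q_T\le q_\eta+1. \tag{8}$$

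If $\eta=T$, this follows from $g_T\le e^{2T}$. If $\eta<T$, then $u=e^{2\eta}\ge1$ satisfies $P_0(u)\ge0$ in both cases of the definition of $\eta$. This gives $u\ge|1/\alpha-1|$, so $\max\{1,g_T\}\le A\le2u$. It also gives

$$2Mu\le(\alpha u+1-\alpha)(\alpha u-1+\alpha)\le(1+\alpha\tau_\eta)\,2\alpha u .$$

Therefore

$$q_T-q_\eta\le\frac M\alpha-q_\eta=\frac M{\alpha(1+\alpha\tau_\eta)}\le1,$$

and (8) holds.

Next, $M\le\alpha+L_U$ implies

$$q_\eta\le1+\frac{L_U\tau_\eta}{1+\alpha\tau_\eta}=1+L_U\,g_\eta\,(1-e^{-2\eta})\le1+2AL_U\eta .$$

Finally, $\frac65(q+6\sqrt q)\le\frac32q+44$ for all $q\ge0$. Combining these bounds,

$$K\le2e^{2\eta}\exp\Big(\tfrac32(2+2AL_U\eta)+44\Big)=2e^{47}e^{(2+3AL_U)\eta}\le2e^{47}e^{3L\eta}.\qquad∎$$
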